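\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\BT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\AOD}{\operatorname{AOD}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Sharp Nonasymptotic Bounds for Aggregation-Order Variation in Density Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When densities are fused in pairs by $f$-divergence balancing, the output depends on the aggregation tree. Thapa expanded this output to second order for a fixed number of inputs, fixed weights, and nondegenerate merges, with an unquantified remainder. We prove a nonasymptotic expansion for all trees and all weights, with constants that depend only on $f$. Suppose that $n$ inputs lie within relative distance $\eps$ of a reference density and that their perturbations span at most $d$ dimensions. Put $\Lambda=\min\{d,\log_2n\}$. For a $C^4$ generator, the second-order term is $O(\eps^2\sqrt\Lambda)$ and the remainder is $O(\eps^3\Lambda)$ in $L^2$. If $f'''(1)\ne0$, both orders are attained, and the worst-case total-variation diameter over trees has exact order $\min\{\eps,\eps^2\sqrt\Lambda\}$. Balanced trees can deviate from the linear pool by this amount, whereas sequential fusion always stays within $O(\eps^2)$ of it. We also determine the worst-case relative deviation from the pool with its exact asymptotic constant, at every joint rate of $\eps\to0$ and $n\to\infty$.
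\end{abstract}

\section{Introduction}\label{sec:intro}

A network that holds many posterior or predictive densities may have to combine them two at a time. The schedule of these merges is a binary tree, and it is usually dictated by the network. For a linear pool the schedule has no effect on the result~\cite{stone,genest}. For a rule whose mixing coefficient depends on the densities being merged, the schedule can change the reported distribution.

We study $f$-divergence balancing with square-root masses, a protocol introduced in~\cite{tdbs}. Input $i$ has a supplied weight $w_i$ and a mass $G_i=\sqrt{w_i}$. Each merge adds the two masses and selects the mixture at which the two endpoint divergences, multiplied by the squared masses, are equal. The diameter of the outputs over all trees is called the aggregation-order variation~\cite{thapa}.

For inputs $p_i^\eps=p+\eps h_i+\eps^2B_i+o(\eps^2)$, the main theorem of Thapa~\cite[Theorem~6]{thapa} expands the output of a tree $T$ as
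\begin{equation}\label{eq:old}
p+\eps H+\eps^2B_T+o(\eps^2),
\end{equation}
where $H$ does not depend on $T$. In that theorem the number of inputs, the weights, and the directions $h_i$ are fixed. The two children of every merge must also have different first-order coefficients. The theorem therefore gives no bound at a given $\eps$, and it does not say how the errors of $n-1$ merges accumulate. Nonasymptotic bounds are left open in~\cite{thapa}.

\paragraph{\textbf{Contributions.}}
Assume only that $|p_i/p-1|\le\eps$, with $\eps$ below a threshold depending on $f$. Let the perturbations span at most $d$ dimensions, and put $\Lambda=\min\{d,\log_2n\}$. Write $F_T$ for the output and $\bar p$ for the linear pool with masses $G_i$. For $f\in C^4$, Theorem~\ref{thm:tree} gives an explicit second-order term $\cB_T$ such that
\[
\Bigl\|\frac{\cB_T}{p}\Bigr\|_\infty\le C\eps^2\sqrt\Lambda
\quad\text{and}\quad
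\Bigl\|\frac{F_T-\bar p-\cB_T}{p}\Bigr\|_{L^2(p)}\le C\eps^3\Lambda
\]
for all trees and weights. The theorem also covers $C^3$ generators, and it yields~\eqref{eq:old} without the nondegeneracy hypothesis.

Now let $\kappa=f'''(1)/f''(1)$ be nonzero, as it is for the Kullback--Leibler divergence. We show that both orders above are attained, and that the remainder bound fails in $L^\nu(p)$ for every $\nu>2$. For $n\ge3$ and $d\ge2$, the worst-case aggregation-order variation has exact order $\min\{\eps,\eps^2\sqrt\Lambda\}$. With no restriction on $d$, we prove that
\[
\sup\Bigl\|\frac{F_T-\bar p}{p}\Bigr\|_\infty
=(1+o(1))\,2\eps\Bigl\{2\Phi\Bigl(\frac{|\kappa|\,\eps\sqrt{\log_2n}}{12}\Bigr)-1\Bigr\}
\]
as $\eps\to0$ and $n\to\infty$, where $\Phi$ is the standard normal distribution function.

\paragraph{\textbf{Organization.}}
After the literature in Section~\ref{sec:related}, Section~\ref{sec:aggregation} sets up the protocol and two estimates for weighted trees. Section~\ref{sec:local} treats one merge, and Section~\ref{sec:trees} proves the main expansion. Section~\ref{sec:witness} constructs inputs that show its sharpness. Section~\ref{sec:bounds} contains the worst-case results, and Section~\ref{sec:conclusion} lists what remains open. The exact constant is derived in Appendix~\ref{app:gauss}.

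\section{Related Work}\label{sec:related}

Thapa, Darijani, Beyerer, and Staab~\cite{tdbs} characterize the order-invariant segment rules whose coefficients depend only on the weights. They also show that balancing a smooth $f$-divergence~\cite{ali,csiszar} with square-root masses is tree-independent to first order. The closest work is that of Thapa~\cite{thapa}, who finds the second-order coefficient of a nondegenerate merge, its recursion over a tree, and a three-state example of tree dependence. Our second-order term is that recursion written as a sum, and we reuse the example. Both papers fix the inputs' number and directions before letting $\eps\to0$. We instead give estimates that are uniform in all the data, with matching lower bounds.

Mertens and Zamir~\cite{mz} show that the maximal $L^1$ variation of a bounded martingale of length $m$ grows like $\sqrt m$, with a constant given by the normal density. Neyman~\cite{neyman} gives entropy bounds for martingales of probabilities. The same mechanism produces our factor $\sqrt{\log n}$. Our summation over the tree uses the standard martingale energy argument, and our effective depth is a Carleson packing constant. In the fusion problem, however, the perturbation at each node is generated by a nonlinear equation, and the tree can have height $n-1$.

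Binary sequences with adaptively biased steps are the sources of Santha and Vazirani~\cite{sv}. Gaussian limits for products of many small likelihood ratios underlie the composition theorems of differential privacy~\cite{drs}, including adaptive versions~\cite{tran}. Appendix~\ref{app:gauss} borrows this viewpoint. The additional steps there are to control the accumulated variance by the number of leaves alone and to realize the extremal biases by actual densities.

Tree-dependent error is also studied in floating-point summation, where balanced trees minimize the leading mean-square error for centered i.i.d.\ inputs~\cite{sao}. For divergence balancing, the worst-case comparison favors the sequential tree.

\section{Density Aggregation}\label{sec:aggregation}

This section defines the protocol and the tree parameter that controls its error.

Let $p$ be a strictly positive probability density on $(\Omega,\mathcal F,\mu)$, and put $dP=p\,d\mu$. We write $\|x\|_\nu$ for the norm of $L^\nu(P)$ and set $\|q\|_{p,\nu}=\|q/p\|_\nu$. These norms increase with $\nu$, and $\|q\|_{p,1}=\int|q|\,d\mu$ is the total variation norm.

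The generator $f:(0,\infty)\to\mathbb R$ is convex and $C^3$ near $1$, with $f(1)=f'(1)=0$ and $f''(1)>0$. We put
\[
D_f(r\|q)=\int qf(r/q)\,d\mu,\qquad
\kappa=\frac{f'''(1)}{f''(1)},\qquad
\rho(\eps)=\eps+\sup_{|z|\le4\eps}|f'''(1+z)-f'''(1)|.
\]
Then $\rho(\eps)\to0$ as $\eps\to0$, and $\rho(\eps)=O(\eps)$ if $f$ is $C^4$ near $1$. The letters $c,C$ denote positive constants that depend only on $f$ and may change between lines. We always assume $0<\eps\le\eps_0$, where $\eps_0\le1/8$ is sufficiently small in terms of $f$ alone.

\begin{definition}
An \emph{$\eps$-family} is a list of probability densities $p_i=p(1+x_i)$, $1\le i\le n$, with $n\ge2$ and $\|x_i\|_\infty\le\eps$. Its \emph{rank} is the dimension of the span of $x_1,\ldots,x_n$.
\end{definition}

Given weights $w_i>0$, put $g_i=\sqrt{w_i}/\sum_j\sqrt{w_j}$ and $\bar p=\sum_ig_ip_i$. Let $\BT_n$ be the set of full ordered binary trees with $n$ leaves. We identify a node $v$ of $T\in\BT_n$ with its set of leaves and put $g_v=\sum_{i\in v}g_i$. An internal node $v$ has a left child $v0$ and a right child $v1$, and we set
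\[
\theta_v=\frac{g_{v1}}{g_v}\quad\text{and}\quad
\omega_v=g_v\theta_v(1-\theta_v).
\]
Sums over $u$ or $v$ run over internal nodes.

The protocol assigns $q_i=p_i$ to leaf $i$. To an internal node it assigns $q_v=(1-t_v)q_{v0}+t_vq_{v1}$, where $t_v\in[0,1]$ solves
\begin{equation}\label{eq:balance}
(1-\theta_v)^2D_f(q_{v0}\|q_v)=\theta_v^2D_f(q_{v1}\|q_v).
\end{equation}
If $q_{v0}=q_{v1}$, we take $t_v=\theta_v$. Otherwise Theorem~\ref{thm:binary} gives a unique solution. The root density is $F_T$. Up to a normalization of the masses, this is the protocol of~\cite{tdbs,thapa}.

\begin{definition}
The \emph{effective depth} of a weighted tree is
\[
W_T=\max_v\frac4{g_v}\sum_{u\subseteq v}\omega_u .
\]
For a family of rank at most $d$, we put $\Lambda_T=\min\{d,W_T\}$.
\end{definition}

\begin{lemma}\label{lem:depth}
Every weighted tree satisfies $W_T\le\log_2n$, with equality for the complete balanced tree with equal weights. The sequential tree $(\cdots((12)3)\cdots)n$ satisfies $W_T\le4$ for all weights.
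\end{lemma}

\begin{proof}
The function
\begin{equation}\label{eq:phi}
\phi(z)=\frac{-\log_2z}{1-z}=\frac1{\ln2}\sum_{j\ge0}\frac{(1-z)^j}{j+1}
\end{equation}
is convex on $(0,1)$, and $\phi(1/2)=2$. The binary entropy therefore satisfies
\[
h(\theta)=\theta(1-\theta)\{\phi(\theta)+\phi(1-\theta)\}\ge4\theta(1-\theta).
\]
By the chain rule, $\sum_{u\subseteq v}(g_u/g_v)h(\theta_u)$ is the entropy of $(g_i/g_v)_{i\in v}$, which is at most $\log_2n$. In the balanced case, each level contributes $1$ to $4\sum_u\omega_u$. In the sequential case, $\omega_u\le g_{u1}$ and the nodes $u1$ are distinct leaves, so $\sum_{u\subseteq v}\omega_u\le g_v$.
\end{proof}

For the next lemma, attach to each node a vector $z_v$ of a Euclidean space, with $|z_v|\le M$. Suppose that each internal node has a vector $b_v$ such that
\[
z_v=(1-\theta_v)z_{v0}+\theta_vz_{v1}+\theta_v(1-\theta_v)b_v.
\]

\begin{lemma}\label{lem:energy}
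The root vector is $\sum_ig_iz_i+\sum_v\omega_vb_v$, and
\[
\sum_v\omega_v|z_{v1}-z_{v0}|^2\le\sum_ig_i|z_i|^2+2M\sum_v\omega_v|b_v|.
\]
\end{lemma}

\begin{proof}
The first claim follows by summing $g_vz_v-g_{v0}z_{v0}-g_{v1}z_{v1}=\omega_vb_v$. For the second, put $a_v=(1-\theta_v)z_{v0}+\theta_vz_{v1}$. Since $|a_v|\le M$, we have $|z_v|^2-|a_v|^2\le2M|z_v-a_v|$. Hence
\begin{align*}
\omega_v|z_{v1}-z_{v0}|^2
&=g_{v0}|z_{v0}|^2+g_{v1}|z_{v1}|^2-g_v|a_v|^2\\
&\le g_{v0}|z_{v0}|^2+g_{v1}|z_{v1}|^2-g_v|z_v|^2+2M\omega_v|b_v|.
\end{align*}
The squared terms telescope when we sum over $v$.
\end{proof}

\section{Uniform Balancing}\label{sec:local}

We now estimate one merge. To sum the errors over a tree, we need a bound that becomes small both when one mass is small and when the two endpoints are close.

For nonzero $x\in L^\infty(P)$, define
\[
S(x)=\frac{\int x^3\,dP}{\int x^2\,dP}\quad\text{and}\quad N(x)=S(x)\,x,
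\]
and set $S(0)=0$ and $N(0)=0$. Then $|S(x)|\le\|x\|_\infty$ and $N(ax)=a^2N(x)$ for real $a$. The map $N$ is continuous on $L^\infty(P)$, since at the origin we have $\|N(x)\|_\infty\le\|x\|_\infty^2$.

For the next theorem, let $r\ne s$ form an $\eps$-family and let $0<\theta<1$. Put $x=(s-r)/p$ and $q_t=(1-t)r+ts$.

\begin{theorem}\label{thm:binary}
The equation $(1-\theta)^2D_f(r\|q_t)=\theta^2D_f(s\|q_t)$ has exactly one solution in $[0,1]$. It has the form $t=\theta+\theta(1-\theta)\delta$, where
\[
\Bigl|\delta-\frac\kappa6S(x)\Bigr|\le C_0\,\rho(\eps)\|x\|_\infty
\]
and $C_0$ depends only on $f$.
\end{theorem}

\begin{proof}
Implied constants in this proof depend only on $f$. Write $\rho=\rho(\eps)$ and $z_t=(s-r)/q_t$. Then
\[
r/q_t=1-tz_t,\qquad s/q_t=1+(1-t)z_t,\qquad |z_t|\le2\|x\|_\infty\le4\eps .
\]
For $|z|\le4\eps$, Taylor's theorem gives
\[
f(1+z)=\frac{f''(1)}2z^2\Bigl\{1+\frac\kappa3z+O(\rho|z|)\Bigr\}.
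\]
Let $J_t=\int q_tz_t^2\,d\mu>0$. Since $p/q_t=1+O(\eps)$,
\[
\frac1{J_t}\int q_tz_t^3\,d\mu
=\frac{\int x^3(p/q_t)^2\,dP}{\int x^2(p/q_t)\,dP}
=S(x)+O(\eps\|x\|_\infty).
\]
Therefore, uniformly for $t\in[0,1]$,
\begin{align*}
D_f(r\|q_t)&=\frac{f''(1)}2\,t^2J_t\Bigl\{1-\frac\kappa3tS(x)+O(\rho\|x\|_\infty)\Bigr\},\\
D_f(s\|q_t)&=\frac{f''(1)}2\,(1-t)^2J_t\Bigl\{1+\frac\kappa3(1-t)S(x)+O(\rho\|x\|_\infty)\Bigr\}.
\end{align*}
Both divergences are continuous and convex in $t$. The first is zero at $t=0$ and positive elsewhere, so it is strictly increasing. Likewise, the second decreases strictly to zero at $t=1$. There is thus a unique solution, and it lies in $(0,1)$.

The factor $J_t$ cancels from the equation. Since $\|x\|_\infty^2\le2\rho\|x\|_\infty$, dividing the braces and taking a square root gives
\[
A:=\frac{t(1-\theta)}{\theta(1-t)}=1+\frac\kappa6S(x)+O(\rho\|x\|_\infty).
\]
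Solving for $t$, we find $\delta=(A-1)/\{1+\theta(A-1)\}=A-1+O(\|x\|_\infty^2)$.
\end{proof}

The ratio $S$ is unstable near $x=0$, which is the case excluded in~\cite{thapa}. The output involves only the product $N$, and this product is stable in $L^2(P)$.

\begin{lemma}\label{lem:lip}
For all $x,y\in L^\infty(P)$,
\[
\|N(x)-N(y)\|_2\le6\max\{\|x\|_\infty,\|y\|_\infty\}\,\|x-y\|_2 .
\]
\end{lemma}

\begin{proof}
At $z\ne0$, the derivative of $N$ in the direction $h$ is
\[
S(z)h+\frac{3\int z^2h\,dP-2S(z)\int zh\,dP}{\|z\|_2^2}\,z.
\]
By the Cauchy--Schwarz inequality, its $L^2(P)$ norm is at most $(1+3+2)\|z\|_\infty\|h\|_2$. For $x\ne y$, integrate this bound along the segment from $y$ to $x$. The segment meets $0$ at most once, and $N$ is continuous there.
\end{proof}

\section{Tree Expansions}\label{sec:trees}

We now sum the binary estimate over an arbitrary tree. Define
\begin{equation}\label{eq:BT}
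x_v=\frac1{g_v}\sum_{i\in v}g_ix_i,\qquad
\Delta_v=x_{v1}-x_{v0},\qquad
\cB_T=\frac\kappa6\,p\sum_v\omega_vN(\Delta_v).
\end{equation}
These quantities are computed from the inputs without solving any balancing equation.

\begin{theorem}\label{thm:tree}
For every $\eps$-family of rank at most $d$, all positive weights, and every $T\in\BT_n$,
\begin{align}
\|\cB_T\|_{p,\infty}&\le\frac{|\kappa|}6\,\eps^2\sqrt{\Lambda_T},\label{eq:a}\\
\|F_T-\bar p\|_{p,\infty}&\le\min\Bigl\{2\eps,\ C\bigl(|\kappa|+\rho(\eps)\bigr)\eps^2\sqrt{\Lambda_T}\Bigr\},\label{eq:b}\\
\|F_T-\bar p-\cB_T\|_{p,2}&\le C\Bigl\{\rho(\eps)\,\eps^2\sqrt{\Lambda_T}+\eps^3\Lambda_T\Bigr\}.\label{eq:c}
\end{align}
The constant $C$ and the threshold $\eps_0$ depend only on $f$.
\end{theorem}

\begin{proof}
Write $q_v=p(1+y_v)$, $\Gamma_v=y_{v1}-y_{v0}$, and $K=|\kappa|/6+C_0\rho(\eps)$. Each $y_v$ is a convex combination of the $x_i$, so $\|y_v\|_\infty\le\eps$. This gives the bound $2\eps$ in~\eqref{eq:b}. By Theorem~\ref{thm:binary}, $t_v=\theta_v+\theta_v(1-\theta_v)\delta_v$ with $|\delta_v|\le K\|\Gamma_v\|_\infty$. Thus
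\begin{equation}\label{eq:rec}
y_v=(1-\theta_v)y_{v0}+\theta_vy_{v1}+\theta_v(1-\theta_v)\delta_v\Gamma_v,
\end{equation}
and Lemma~\ref{lem:energy} gives the exact formula
\begin{equation}\label{eq:exact}
\frac{F_T-\bar p}{p}=\sum_v\omega_v\delta_v\Gamma_v.
\end{equation}

We use the inequality of Lemma~\ref{lem:energy} in two ways. The first is pointwise, at almost every point of $\Omega$. The second uses John's theorem~\cite{john}: a real normed space of dimension at most $d$ has a Euclidean norm $|\cdot|_*$ with $|x|_*\le\|x\|\le\sqrt d\,|x|_*$. We apply it to the span of the $x_i$ with the norm $\|\cdot\|_\infty$.

\emph{Step 1: the second-order term.}
Apply Lemma~\ref{lem:energy} to $z_v=x_v$, with $b_v=0$. This gives $\sum_v\omega_v\Delta_v^2\le\eps^2$ almost everywhere, and $\sum_v\omega_v|\Delta_v|_*^2\le\eps^2$. We also have $\|\Delta_v\|_\infty\le2\eps$ and $4\sum_v\omega_v\le W_T$. Hence
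\begin{equation}\label{eq:U0}
\sum_v\omega_v\|\Delta_v\|_\infty^2\le\eps^2\min\{d,W_T\}=\eps^2\Lambda_T .
\end{equation}
Since $|N(\Delta_v)|\le\|\Delta_v\|_\infty|\Delta_v|$, the Cauchy--Schwarz inequality proves~\eqref{eq:a}.

\emph{Step 2: large $\Lambda_T$.}
Suppose that $K\eps\sqrt{\Lambda_T}>1/4$. Then $2\eps\le8K\eps^2\sqrt{\Lambda_T}$, which proves~\eqref{eq:b}. By~\eqref{eq:a}, the left side of~\eqref{eq:c} is at most $9K\eps^2\sqrt{\Lambda_T}\le36K^2\eps^3\Lambda_T$. We may therefore assume that
\begin{equation}\label{eq:small}
K\eps\sqrt{\Lambda_T}\le1/4 .
\end{equation}

\emph{Step 3: the actual contrasts.}
Put $U^2=\sum_v\omega_v\|\Gamma_v\|_\infty^2$ and $Q^2=\sum_v\omega_v|\Gamma_v|^2$. Here $|\cdot|$ denotes either $|\cdot|_*$ or the absolute value at a point. In both cases, Lemma~\ref{lem:energy} and~\eqref{eq:rec} give $Q^2\le\eps^2+2\eps KUQ$, and so
\[
Q\le\eps(1+2KU).
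\]
If $\Lambda_T=W_T$, then $U\le\eps\sqrt{\Lambda_T}$ because $\|\Gamma_v\|_\infty\le2\eps$. If $\Lambda_T=d$, the bound for $|\cdot|_*$ and~\eqref{eq:small} give
\[
U\le\sqrt d\,\eps(1+2KU)\le\eps\sqrt d+U/2 .
\]
In either case $U\le2\eps\sqrt{\Lambda_T}$. Then $KU\le1/2$ and $Q\le2\eps$. The pointwise version yields
\begin{equation}\label{eq:UQ}
\sum_v\omega_v\|\Gamma_v\|_\infty|\Gamma_v|\le4\eps^2\sqrt{\Lambda_T}
\quad\text{almost everywhere}.
\end{equation}
Put $M=4K\eps^2\sqrt{\Lambda_T}$. Then $\sum_v\omega_v|\delta_v\Gamma_v|\le M$, and~\eqref{eq:exact} proves~\eqref{eq:b}.

\emph{Step 4: comparison of the contrasts.}
A subtree with renormalized masses has effective depth at most $W_T$, and its inputs have rank at most $d$. Step~3 therefore applies to every subtree. It shows that $e_v=y_v-x_v$ satisfies $\|e_v\|_\infty\le M$ at all nodes. The functions $e_v$ vanish at the leaves and satisfy the recursion of Lemma~\ref{lem:energy} with $b_v=\delta_v\Gamma_v$. Since $e_{v1}-e_{v0}=\Gamma_v-\Delta_v$, a pointwise application of that lemma, followed by integration, gives
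\begin{equation}\label{eq:second}
\sum_v\omega_v\|\Gamma_v-\Delta_v\|_2^2\le2M^2 .
\end{equation}

\emph{Step 5: the remainder.}
By~\eqref{eq:exact},
\begin{equation}\label{eq:split}
\frac{F_T-\bar p-\cB_T}{p}
=\sum_v\omega_v\Bigl\{\delta_v-\frac\kappa6S(\Gamma_v)\Bigr\}\Gamma_v
+\frac\kappa6\sum_v\omega_v\{N(\Gamma_v)-N(\Delta_v)\}.
\end{equation}
Theorem~\ref{thm:binary} and~\eqref{eq:UQ} bound the first term by $4C_0\rho(\eps)\eps^2\sqrt{\Lambda_T}$ in $L^\infty(P)$. By Lemma~\ref{lem:lip}, the $L^2(P)$ norm of the second term is at most
\[
|\kappa|\sum_v\omega_v\bigl(\|\Gamma_v\|_\infty+\|\Delta_v\|_\infty\bigr)\|\Gamma_v-\Delta_v\|_2
\le|\kappa|\cdot3\eps\sqrt{\Lambda_T}\cdot\sqrt2\,M\le C\eps^3\Lambda_T .
\]
Here we used the Cauchy--Schwarz inequality, the bound on $U$, \eqref{eq:U0}, and~\eqref{eq:second}. This proves~\eqref{eq:c}.
\end{proof}

By Lemma~\ref{lem:depth}, the bounds for sequential fusion are independent of both $n$ and $d$. For inputs of bounded rank, they are independent of $n$ for every tree.

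For the next corollary, fix $n$ and the weights, and consider the local model of~\cite{thapa}. Thus $p_i^\eps=p+\eps h_i+\eps^2B_i+o(\eps^2)$ in $\|\cdot\|_{p,\infty}$, with $h_i/p$ and $B_i/p$ bounded. Put $H_v=g_v^{-1}\sum_{i\in v}g_ih_i$ and $H=\sum_ig_ih_i$.

\begin{corollary}\label{cor:chart}
Every $T\in\BT_n$, including trees with $H_{v0}=H_{v1}$ at some nodes, satisfies $F_T=p+\eps H+\eps^2B_T+o(\eps^2)$ in $\|\cdot\|_{p,\infty}$, where
\[
B_T=\sum_ig_iB_i+\frac\kappa6\,p\sum_v\omega_vN\Bigl(\frac{H_{v1}-H_{v0}}p\Bigr).
\]
\end{corollary}

\begin{proof}
The inputs form an $O(|\eps|)$-family. Applying~\eqref{eq:b} to the subtrees shows that $\Gamma_v/\eps\to(H_{v1}-H_{v0})/p$ in $L^\infty(P)$. By~\eqref{eq:exact} and Theorem~\ref{thm:binary},
\[
\frac{F_T-\bar p}{\eps^2p}=\frac\kappa6\sum_v\omega_vN(\Gamma_v/\eps)+o(1)
\]
in $L^\infty(P)$. The continuity of $N$ completes the proof.
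\end{proof}

For trees with only nondegenerate merges, this is~\cite[Theorem~6]{thapa}. The coefficient $\tau$ of that paper simplifies to $\frac\kappa6\theta_v(1-\theta_v)S((H_{v1}-H_{v0})/p)$.

\section{Finite-State Witnesses}\label{sec:witness}

We now show that the factors $\sqrt{\Lambda_T}$ and $\Lambda_T$ are both needed, even in total variation. Throughout this section $\kappa\ne0$, and $\psi=(1,-\frac12,-\frac12)$. The entries of $\psi$ sum to $0$, their squares to $\frac32$, and their cubes to $\frac34$.

In the construction, each level of a balanced tree has its own three states, which bias all merges at that level. A further set of states carries a cosine wave, and the biases add up to a shift of its phase.

Let $k\ge4$ be an integer, and put $m=k^2$ and $\alpha=2\pi/k$. Let $\Omega$ be the disjoint union of $E_0=\mathbb Z/3m\mathbb Z$ and $m$ triples $E_1,\ldots,E_m$. Let $p$ be uniform on these $6m$ states. There are $n=2^m$ equally weighted inputs, indexed by $\xi\in\{0,1\}^m$ in lexicographic order:
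\[
x_\xi=\eps(2\xi_j-1)\psi\ \text{ on }E_j\ (1\le j\le m),\qquad
x_\xi(z)=\eps\cos\bigl(\alpha(z+\xi_1+\cdots+\xi_m)\bigr)\ \text{ for }z\in E_0 .
\]
This is an $\eps$-family whose rank lies between $m$ and $m+2$. Let $T$ be the complete balanced tree, so that $\Lambda_T=k^2$.

\begin{theorem}\label{thm:witness}
There are $k_0$ and $c_1>0$, depending only on $f$, such that $k\ge k_0$ and $\eps k\le c_1$ imply
\[
\|F_T-\bar p\|_{p,1}\ge c\,\eps^2k
\quad\text{and}\quad
\|F_T-\bar p-\cB_T\|_{p,1}\ge c\,\eps^3k^2 .
\]
\end{theorem}

\begin{proof}
The nodes of $T$ correspond to prefixes of $\xi$. Say that a merge has level $j$ if its children differ in $\xi_j$. We claim that all merges of level $j$ use the same coefficient $t_j$. Suppose that this holds at all levels $l>j$. At the node with prefix $(\xi_1,\ldots,\xi_j)$, we then have
\[
y_v=\begin{cases}
\eps(2\xi_l-1)\psi&\text{on }E_l,\ 1\le l\le j,\\
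\eps(2t_l-1)\psi&\text{on }E_l,\ l>j,\\
\eps\re\bigl[e^{\ii\alpha(z+\xi_1+\cdots+\xi_j)}\prod_{l>j}(1-t_l+t_le^{\ii\alpha})\bigr]&\text{at }z\in E_0.
\end{cases}
\]
The two children of a level-$j$ merge agree outside $E_0\cup E_j$, so only these two sets contribute to~\eqref{eq:balance}. On them, changing $(\xi_1,\ldots,\xi_{j-1})$ amounts to translating $E_0$, which preserves $P$. All level-$j$ equations thus coincide, and the claim follows by downward induction.

At level $j$, the contrast $\Gamma_v$ equals $2\eps\psi$ on $E_j$. On $E_0$ it equals $\eps\re(ae^{\ii\alpha z})$ for some $a$ with $|a|\le|e^{\ii\alpha}-1|\le\alpha$. Since $k\ge4$, the functions $e^{\ii l\alpha z}$ have mean zero on $E_0$ for $l=1,2,3$. Hence
\[
\int\Gamma_v^3\,dP=\frac{\eps^3}m
\quad\text{and}\quad
\int\Gamma_v^2\,dP=\frac{\eps^2}m\Bigl(1+\frac{m|a|^2}4\Bigr).
\]
It follows that $\eps/(1+\pi^2)\le S(\Gamma_v)\le\eps$. By Theorem~\ref{thm:binary}, the numbers $b_j=2t_j-1$ all have the sign of $\kappa$, and $c\eps\le|b_j|\le C\eps$.

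Put
\[
\chi(z)=e^{\ii\alpha z}\Bigl(\frac{1+e^{\ii\alpha}}2\Bigr)^m
\quad\text{and}\quad
Z=\prod_{j=1}^m\bigl(1+\ii b_j\tan(\alpha/2)\bigr).
\]
We have $1-t_j+t_je^{\ii\alpha}=\frac12(1+e^{\ii\alpha})(1+\ii b_j\tan(\alpha/2))$. Therefore
\begin{equation}\label{eq:phase}
(F_T-\bar p)/p=\eps\re[(Z-1)\chi]\quad\text{on }E_0 .
\end{equation}
The formula for $y_v$ gives $x_v$ when every $t_l$ is replaced by $\frac12$. Thus $S(\Delta_v)$, like $\omega_v$, depends only on the level. On $E_0$, the average of $\Delta_v$ over any level is $\eps\re[2\ii\tan(\alpha/2)\chi]$. Consequently there is a real number $\gamma$ with
\begin{equation}\label{eq:phase2}
(F_T-\bar p-\cB_T)/p=\eps\re[(Z-1-\ii\gamma)\chi]\quad\text{on }E_0 .
\end{equation}

The inequality $\cos u\ge e^{-u^2}$ on $[0,\pi/4]$ gives $|\chi|\ge e^{-\pi^2}$. Using $|\cos u|\ge\cos^2u$, we obtain
\[
\int_{E_0}|\re(\zeta\chi)|\,dP\ge\tfrac14e^{-\pi^2}|\zeta|\qquad(\zeta\in\mathbb C).
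\]
By~\eqref{eq:phase} and~\eqref{eq:phase2}, it remains to prove $|Z-1|\ge c\eps k$ and $1-\re Z\ge c\eps^2k^2$.

Write $Z=|Z|e^{\ii\vartheta}$ with $\vartheta=\sum_j\arctan(b_j\tan(\alpha/2))$. The $k^2$ summands have the same sign and are of order $\eps/k$. Hence
\[
c\eps k\le|\vartheta|\le C\eps k
\quad\text{and}\quad
1\le|Z|\le1+C\eps^2 .
\]
Choose $c_1$ so that $|\vartheta|\le1$. Then $|Z-1|\ge|\sin\vartheta|\ge c\eps k$. Also $1-\re Z\ge\vartheta^2/4-C\eps^2$, which is at least $c\eps^2k^2$ once $k\ge k_0$.
\end{proof}

The next proposition shows that the norm in~\eqref{eq:c} cannot be strengthened within the $L^\nu$ scale. Its reference density varies with $\eps$, so it is consistent with Corollary~\ref{cor:chart}.

\begin{proposition}\label{prop:norm}
For every sufficiently small $\eps$, there is an equally weighted $\eps$-family of three densities on six states such that $T=(12)3$ satisfies
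\[
\|F_T-\bar p-\cB_T\|_{p,\nu}\ge c\,\eps^{2+2/\nu}\qquad(2\le\nu\le\infty).
\]
\end{proposition}

\begin{proof}
Put $\beta=(\kappa\eps/12)^2$. Take triples $E_1,E_2$ of $P$-masses $1-\beta$ and $\beta$, with $P$ uniform on each. Let $\psi_j$ equal $\psi$ on $E_j$ and $0$ elsewhere. Set $x_1=-\eps\psi_1$, $x_2=\eps\psi_1$, and $x_3=\eps\psi_2$.

Since $S(2\eps\psi_1)=\eps$, Theorem~\ref{thm:binary} gives $y_{\{1,2\}}=a\psi_1$ with $a\sim\kappa\eps^2/12$. Thus $a^2\sim\beta\eps^2$. At the root, $\Delta=\eps\psi_2$ and $\Gamma=\eps\psi_2-a\psi_1$, so
\[
S(\Delta)=\frac\eps2
\quad\text{and}\quad
S(\Gamma)=\frac12\,\frac{\beta\eps^3-(1-\beta)a^3}{\beta\eps^2+(1-\beta)a^2}\sim\frac\eps4 .
\]
The root has $\omega=2/9$, and the lower merge contributes nothing on $E_2$. By~\eqref{eq:split},
\[
(F_T-\bar p-\cB_T)/p=-(1+o(1))\frac{\kappa\eps^2}{108}\,\psi\quad\text{on }E_2 .
\]
The $L^\nu(P)$ norm is therefore at least $c\eps^2\beta^{1/\nu}$.
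\end{proof}

\section{Worst-Case Bounds}\label{sec:bounds}

We now combine the expansion with the witnesses. For $1\le\nu\le\infty$, let
\[
\AOD_\nu(n,d,\eps)=\sup\ \max_{T,T'\in\BT_n}\|F_T-F_{T'}\|_{p,\nu}.
\]
The supremum runs over all measure spaces, reference densities, positive weights, and $\eps$-families of $n$ densities with rank at most $d$. The two trees have the same ordered leaves. We assume $\kappa\ne0$, $n\ge3$, and $d\ge2$, and we put $\Lambda=\min\{d,\log_2n\}$.

An example with fewer than $n$ leaves can always be enlarged. Replace one leaf by two adjacent copies, each with half its mass, and merge these copies first. This changes none of $F_T$, $\bar p$, $\cB_T$, or the rank.

\begin{theorem}\label{thm:minimax}
For all such $n$ and $d$, all $0<\eps\le\eps_0$, and all $1\le\nu\le\infty$,
\[
c\min\{\eps,\eps^2\sqrt\Lambda\}\le\AOD_\nu(n,d,\eps)\le C\min\{\eps,\eps^2\sqrt\Lambda\}.
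\]
\end{theorem}

\begin{proof}
The upper bound follows from~\eqref{eq:b} and Lemma~\ref{lem:depth}. For the lower bound it suffices to take $\nu=1$. Let $k\ge0$ be the largest integer with $2^{k^2}\le n$, $k^2+2\le d$, and $\eps k\le c_1$. By maximality,
\begin{equation}\label{eq:k}
k+1\ge c\min\{1/\eps,\sqrt\Lambda\}.
\end{equation}
We therefore need a diameter of at least $c\eps^2(k+1)$.

If $k\ge k_0$, use the inputs of Theorem~\ref{thm:witness}. The balanced output is at distance at least $c\eps^2k$ from $\bar p$. By~\eqref{eq:b} and Lemma~\ref{lem:depth}, the sequential output is at distance at most $C\eps^2$. This settles the case $k\ge k_1$, for some $k_1$ depending only on $f$.

For $k<k_1$, a diameter of $c\eps^2$ is enough. We use the three-state example of~\cite[Theorem~8]{thapa}. Let $p$ be uniform on $\{1,2,3\}$, and let the weights be equal. Put $x_i=\eps\psi^{(i)}$, where $\psi^{(i)}$ is $1$ at state $i$ and $-\frac12$ elsewhere. This family has rank $2$. Both lower merges have $S(\Delta_v)=0$, and~\eqref{eq:BT} gives
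\[
\cB_{(12)3}=\frac{\kappa\eps^2}{24}\,p\,\psi^{(3)}
\quad\text{and}\quad
\cB_{1(23)}=\frac{\kappa\eps^2}{24}\,p\,\psi^{(1)}.
\]
By~\eqref{eq:c}, the two outputs are at distance at least $|\kappa|\eps^2/24-C\rho(\eps)\eps^2\ge c\eps^2$.
\end{proof}

The next corollary gives the exact ranges in which the two conclusions of~\eqref{eq:old} hold uniformly. Let $\eps\to0$, and allow $n$ and $d$ to depend on $\eps$.

\begin{corollary}\label{cor:threshold}
\leavevmode
\begin{enumerate}
\item We have $\AOD_\nu(n,d,\eps)=o(\eps)$ if and only if $\eps^2\Lambda\to0$.
\item Let $f$ be $C^4$ near $1$, and let $1\le\nu\le2$. Then $\|F_T-\bar p-\cB_T\|_{p,\nu}=o(\eps^2)$ uniformly over reference densities, inputs, weights, and trees if and only if $\eps\Lambda\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part follows from Theorem~\ref{thm:minimax}. In the second, \eqref{eq:c} bounds the remainder by $C\eps^3\Lambda$. Conversely, suppose that $\eps\Lambda$ is bounded away from zero along a subsequence. By~\eqref{eq:k}, so is $\eps k^2$ for small $\eps$. The lower bound $c\eps^3k^2$ of Theorem~\ref{thm:witness} is then not $o(\eps^2)$.
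\end{proof}

Finally, we remove the rank restriction and determine the constant. Let
\[
R(n,\eps)=\sup\|F_T-\bar p\|_{p,\infty},
\]
where the supremum runs over all measure spaces, reference densities, positive weights, $\eps$-families of $n$ densities, and trees $T\in\BT_n$.

\begin{theorem}\label{thm:gauss}
Let $\kappa\ne0$. As $\eps\to0$ and $n\to\infty$ at arbitrary relative rates,
\[
R(n,\eps)=(1+o(1))\,2\eps\Bigl\{2\Phi\Bigl(\frac{|\kappa|\,\eps\sqrt{\log_2n}}{12}\Bigr)-1\Bigr\}.
\]
In particular, if $\eps^2\log n\to0$, then
\[
R(n,\eps)\sim\frac{|\kappa|}{3\sqrt{2\pi}}\,\eps^2\sqrt{\log_2n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. In this limit $R(n,\eps)/\eps^2\to\infty$. Comparison with the sequential tree therefore places $\AOD_\infty(n,n,\eps)$ between $(1-o(1))R(n,\eps)$ and $2R(n,\eps)$.

\section{Conclusion}\label{sec:conclusion}

The second-order expansion of divergence balancing holds for all trees and weights, with a remainder that is controlled at finite $\eps$. The errors of the individual merges accumulate only through the smaller of the input rank and the effective depth. When $f'''(1)\ne0$, the resulting bounds have the optimal order, and they determine exactly when first-order tree independence holds uniformly.

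Three questions remain. We have the exact constant for the relative deviation from the pool, but the corresponding diameter is determined only within a factor of two. When $f'''(1)=0$, Theorem~\ref{thm:tree} still applies, but we have not proved matching lower bounds. Inputs with unbounded likelihood ratios are not covered.

\appendix

\section{Proofs for Section~\ref{sec:bounds}}\label{app:gauss}

We prove Theorem~\ref{thm:gauss}. Put $\Psi(\sigma)=2\Phi(\sigma/2)-1$. This function is increasing and concave on $[0,\infty)$, with $\Psi(0)=0$. Hence $\sigma'/\sigma\to1$ implies $\Psi(\sigma')/\Psi(\sigma)\to1$. We must show that
\[
R(n,\eps)\sim2\eps\,\Psi\bigl(|\kappa|\eps\sqrt{\log_2n}/6\bigr).
\]

\subsection{Two auxiliary lemmas}

Consider the random path that starts at the root of $T$ and moves from $v$ to $v1$ with probability $\theta_v$, and to $v0$ otherwise. It visits each node $v$ with probability $g_v$, so its final leaf $I$ has law $g=(g_i)$. Let $V$ be the sum of $4\theta_v(1-\theta_v)$ over the internal nodes that it visits.

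\begin{lemma}\label{lem:path}
With $m=\log_2n$, every weighted tree satisfies $\E(V-m)_+\le C\sqrt m$.
\end{lemma}

\begin{proof}
Let $\ell$ be the tangent line at $1/2$ to the convex function $\phi$ in~\eqref{eq:phi}. Then $\ell\le\phi$, $\ell(z)+\ell(1-z)=4$, and $\ell$ is bounded on $[0,1]$. Let $z_j$ be the conditional probability of the move made at step $j$, and put $Y_j=(1-z_j)\ell(z_j)$. After the path ends, put $Y_j=0$. Then
\[
\sum_jY_j\le-\sum_j\log_2z_j=-\log_2g_I .
\]
Suppose that step $j$ starts at $v$. The conditional mean of $Y_j$ is then $4\theta_v(1-\theta_v)$, and its conditional second moment is at most $C\theta_v(1-\theta_v)$. Orthogonality of martingale increments and Lemma~\ref{lem:depth} give
\[
\E\Bigl(V-\sum_jY_j\Bigr)^2\le C\sum_v\omega_v\le Cm.
\]
Since there are $2^m$ leaves, $\Pr(-\log_2g_I>m+u)\le2^{-u}$ for $u\ge0$. Therefore $\E(V-m)_+\le C\sqrt m+1/\ln2$, and $m\ge1$.
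\end{proof}

We use the martingale central limit theorem in the following form~\cite[Section~VIII.1]{pollard}. Suppose that the entries of a martingale difference array are bounded by constants tending to zero, and that the conditional variances in each row sum to $1$. Then the row sums converge in law to a standard normal variable.

For the next lemma, consider an array whose rows are finite martingale difference sequences $(X_j)$ with $|X_j|\le\eta$. Assume that the conditional variances in each row sum to a constant $\sigma^2$. Both $\eta$ and $\sigma$ depend on the row. Put $L=\prod_j(1+X_j)$.

\begin{lemma}\label{lem:clt}
If $\eta\to0$ and $\eta/\sigma\to0$, then $\E|L-1|\sim2\Psi(\sigma)$.
\end{lemma}

\begin{proof}
Since $\E L=1$, we have $\E|L-1|=2\E(1-L)_+$. The variable $Y=\sigma^{-1}\sum_jX_j$ converges in law to a standard normal variable $Y_0$. By orthogonality,
\[
\E\Bigl(\sigma^{-2}\sum_jX_j^2-1\Bigr)^2\le\sigma^{-4}\sum_j\E X_j^4\le\eta^2/\sigma^2\to0 .
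\]
Expanding the logarithm gives $\log L=\sigma Y-\frac12\sigma^2A$, where $A\to1$ in probability. It suffices to consider subsequences along which $\sigma\to\sigma_0\in[0,\infty]$.

If $\sigma_0=\infty$, then $L\to0$ in probability, so $\E(1-L)_+\to1$. If $0<\sigma_0<\infty$, boundedness of $(1-L)_+$ gives
\[
\E(1-L)_+\to\E\bigl(1-e^{\sigma_0Y_0-\sigma_0^2/2}\bigr)_+=\Phi(\sigma_0/2)-\Phi(-\sigma_0/2)=\Psi(\sigma_0).
\]
If $\sigma_0=0$, then $(1-L)/\sigma$ converges in law to $-Y_0$. The square of the partial product, divided by the exponential of the accumulated conditional variance, is a supermartingale. Hence $\E(L-1)^2\le e^{\sigma^2}-1$, and $(1-L)/\sigma$ is uniformly integrable. Thus $\E(1-L)_+\sim\sigma/\sqrt{2\pi}\sim\Psi(\sigma)$.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:gauss}}

Put
\[
m=\log_2n,\qquad
\eta=\frac{|\kappa|\eps}3+2C_0\eps\rho(\eps),\qquad
\sigma=\frac{\eta\sqrt m}2\sim\frac{|\kappa|\eps\sqrt m}6 .
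\]
Along a subsequence with $\sigma\to\infty$, the bound $R(n,\eps)\le2\eps$ is enough. We may therefore assume that $\sigma$ is bounded.

Take any sequence of inputs, weights, and trees. Theorem~\ref{thm:binary} gives $|\delta_v|\le\eta$ at every internal node. Let $\lambda$ be the law of the final leaf when the random path uses $t_v$ in place of $\theta_v$. Then $F_T=\sum_i\lambda_ip_i$, so
\begin{equation}\label{eq:weights}
\|F_T-\bar p\|_{p,\infty}=\Bigl\|\sum_i(\lambda_i-g_i)x_i\Bigr\|_\infty\le\eps\|\lambda-g\|_{\ell^1}.
\end{equation}

Call an internal node $v$ \emph{early} if the sum of $4\theta_u(1-\theta_u)$ over $v$ and its ancestors is at most $m$. Call it \emph{late} otherwise. On every path the early nodes form an initial segment. Each summand is at most $1$, so the late nodes of the random path contribute at most $(V-m)_++1$ to $V$. Lemma~\ref{lem:path} then gives
\[
\sum_{v\text{ late}}\omega_v\le C\sqrt m .
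\]

Let $\lambda'$ be the leaf law obtained by using $\theta_v$ at early nodes and $t_v$ at late nodes. For $\eta\le1/2$, we have $t_v\ge\theta_v/2$ and $1-t_v\ge(1-\theta_v)/2$. Apply Pinsker's inequality and the chain rule, and bound each binary relative entropy by the corresponding $\chi^2$-divergence. This yields
\[
\|\lambda'-g\|_{\ell^1}^2\le2\,\mathrm{KL}(g\|\lambda')
\le2\sum_{v\text{ late}}g_v\frac{(t_v-\theta_v)^2}{t_v(1-t_v)}
\le8\eta^2\sum_{v\text{ late}}\omega_v\le C\eta^2\sqrt m .
\]
Since $\sigma$ is bounded, it follows that
\begin{equation}\label{eq:late}
\|\lambda'-g\|_{\ell^1}\le C\sigma m^{-1/4}=o(\Psi(\sigma)).
\end{equation}

It remains to compare $\lambda$ with $\lambda'$. Suppose that step $j$ of the path starts at an early node $v$. Put $X_j=\delta_v(\xi_j-\theta_v)$, where $\xi_j$ is the indicator of a move to $v1$. Put $X_j=0$ at all other steps. The likelihood ratio $\lambda_I/\lambda'_I$ equals $L=\prod_j(1+X_j)$. It depends only on the moves from early nodes, which have the same law under $\lambda'$ and under $g$. Hence
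\[
\|\lambda-\lambda'\|_{\ell^1}=\E|L-1|,
\]
with the expectation taken under $g$.

Under $g$, the $X_j$ are martingale differences bounded by $\eta$. Their conditional variances have a sum $\Sigma\le\eta^2m/4=\sigma^2$. Append $\lceil m\rceil$ further increments $\pm\{(\sigma^2-\Sigma)/\lceil m\rceil\}^{1/2}$ with independent fair signs. These are also bounded by $\eta$, and the total conditional variance becomes $\sigma^2$. Let $\widetilde L$ be the extended product. Its conditional mean given the path is $L$. Since $\eta/\sigma=2/\sqrt m\to0$, Jensen's inequality and Lemma~\ref{lem:clt} give
\[
\E|L-1|\le\E|\widetilde L-1|\sim2\Psi(\sigma).
\]
Together with~\eqref{eq:weights} and~\eqref{eq:late}, this proves $R(n,\eps)\le(1+o(1))2\eps\Psi(\sigma)$.

\subsection{The lower bound in Theorem~\ref{thm:gauss}}

First consider two states with probabilities $P_*=(\eps,1)/(1+\eps)$, and put $\psi_*=(1,-\eps)$. Then $\int\psi_*\,dP_*=0$ and $S(\psi_*)=1-\eps$. Let $t_*=\frac12+\frac14\delta_*$ be the balancing coefficient for equal masses, left perturbation $-\eps\psi_*$, and right perturbation $\eps\psi_*$. Theorem~\ref{thm:binary} gives $\delta_*\sim\kappa\eps/3$.

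Now put $m=\lfloor\log_2n\rfloor$. Let $g$ be uniform on $\{0,1\}^m$, and let $\lambda^*$ be the law of $m$ independent Bernoulli$(t_*)$ variables. Lemma~\ref{lem:clt}, applied to $X_j=\delta_*(\xi_j-\frac12)$, gives
\begin{equation}\label{eq:product}
\|\lambda^*-g\|_{\ell^1}\sim2\Psi\bigl(|\delta_*|\sqrt m/2\bigr)\sim2\Psi\bigl(|\kappa|\eps\sqrt{\log_2n}/6\bigr).
\end{equation}

Fix $m$ and $\eps$, and let $0<\beta<1$. Take disjoint pairs of states $E_0,E_1,\ldots,E_m$. Give each state of $E_0$ probability $\beta/2$, and give $E_j$ the probabilities $(1-\beta)P_*/m$ for $j\ge1$. For $\xi\in\{0,1\}^m$, put
\[
x_\xi=\eps(2\xi_j-1)\psi_*\ \text{ on }E_j\ (j\ge1),\qquad
x_\xi=\eps\operatorname{sgn}(\lambda^*_\xi-g_\xi)\,(1,-1)\ \text{ on }E_0 .
\]
This is an $\eps$-family. Fuse it in lexicographic order, with equal weights, along the complete balanced tree.

We claim that every $t_v$ tends to $t_*$ as $\beta\to0$. Let $v$ be a merge whose children differ in $\xi_j$, and assume the claim for all merges below $v$. Then $y_{v0}$ and $y_{v1}$ converge. Their limits agree on $E_l$ for $l\notin\{0,j\}$, and on $E_j$ they equal $-\eps\psi_*$ and $\eps\psi_*$. The set $E_0$ contributes $O(\beta)$ to each divergence. Every accumulation point of $t_v$ therefore solves the two-state equation that defines $t_*$. Uniqueness in Theorem~\ref{thm:binary} completes the induction.

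Consequently $\lambda\to\lambda^*$ as $\beta\to0$. At the first state of $E_0$,
\[
\frac{F_T-\bar p}{p}=\eps\sum_\xi(\lambda_\xi-g_\xi)\operatorname{sgn}(\lambda^*_\xi-g_\xi)\longrightarrow\eps\|\lambda^*-g\|_{\ell^1}.
\]
This state has positive probability for every $\beta>0$. After enlarging the example to $n$ leaves as in Section~\ref{sec:bounds}, we obtain $R(n,\eps)\ge\eps\|\lambda^*-g\|_{\ell^1}$. With~\eqref{eq:product}, this completes the proof of Theorem~\ref{thm:gauss}. \qed

\end{document}
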